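\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bkh}{\hat{\boldsymbol{\kappa}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wh}{\widehat{\mathcal{W}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Gh}{\widehat{\mathbf{G}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\widehat{\mathbf{b}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\load}{\boldsymbol{\varpi}}
\newcommand{\gap}{\boldsymbol{\ell}}
\newcommand{\dtil}{\widetilde{\boldsymbol{\delta}}}
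\newcommand{\dbar}{\bar{\boldsymbol{\delta}}}
\newcommand{\gtil}{\widetilde{g}}

\begin{document}
\title{A Short Proof of the Bias Theorem for Synthetic GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Aryal, Chattopadhyaya and Ciliberto show that, when instruments fail in control markets, Synthetic GMM has a bias of order $T_0^{-1/2}$, where $T_0$ is the number of pre-merger periods. We give a shorter proof. First, the weighted moment violation equals a bounded matrix times the gap in factor loadings, so no balance across time is needed. Second, one comparison of the GMM objective at the estimate and at the truth replaces uniform convergence and the extremum-estimator theorem. The argument uses fewer assumptions, bounds the error of the estimator itself, and also yields their two companion theorems.
\end{abstract}

\section{Introduction}

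The credibility of a structural merger study depends on its comparison markets. Instruments are usually defended for the markets that a merger affects, yet most observations come from other markets, where the instruments may fail. \citet{ACC}, henceforth ACC, address this problem with \emph{Synthetic GMM}, which applies the synthetic difference-in-differences (SDiD) weights of \citet{AAHIW} to the supply moments. Their main result, Theorem 5.2, supposes that cost shocks have a factor structure and that the weights balance $T_0$ pre-merger periods. It concludes that the estimator approaches a pseudo-true value lying within $O_p(T_0^{-1/2})$ of the truth.

The proof in ACC, the only one we know, has a population part and a sampling part. The population part (their Lemma 4) bounds the gap in factor loadings between treated and control markets. It then bounds an approximation error due to the time weights, using an operator that links instruments to factors, and combines the two bounds. The sampling part proves a law of large numbers uniformly over the parameter space (their Lemma 3), transfers it to the GMM objective, and invokes the extremum-estimator theorem of \citet{NM}.

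We shorten both parts. Our first observation is that treated markets contribute zero to the moment violation \emph{in every period}. Their weights can therefore be given a minus sign at no cost, after which the violation factors into a bounded matrix times the loading gap. The time-weight term that ACC bound is identically zero, and the assumptions that control it can be dropped.

Our second observation is that, once the pseudo-true value is known to approach the truth, it suffices to show that the estimator does too. For this we need only that the estimator fits the sample moments at least as well as the truth does. With linear moments, that comparison bounds the estimation error by a multiple of the sample moment at the truth. The argument takes no supremum over parameters, and its only probabilistic tool is Markov's inequality. It also gives a rate for the estimator, along with ACC's results on valid instruments and on standard GMM.

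Our contribution is this simplification, and the ingredients are well known. The model, the theorem, and the split of the estimated weights into population weights and an error are from ACC. Comparing the objective at two points is the ``basic inequality'' of least-squares theory \citep{vdG}. Direct algebraic treatments of linear instrumental-variable estimators appear in \citet{Hayashi} and \citet{XWN}. \citet{HI} study pseudo-true values in GMM, and the matrix that turns moment violations into bias is the sensitivity matrix of \citet{AGS}. Passing from pre-treatment fit to loadings goes back to \citet{ADH}; see \citet{BFR} and \citet{Spruk} for bounds under imperfect fit. \citet{GV} combine synthetic controls and instruments in a different estimator.

\section{Synthetic GMM}

Markets $m=1,\ldots,M$ are observed in periods $t=1,\ldots,T$, the first $T_0$ of which precede the merger. There are $M_T$ treated markets, $\cT$, and $M_C$ control markets, $\cC$. Demand and pricing are linear,
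\[
Q_{mt}=\x_{mt}^{D\top}\bk^D+\varphi_{mt},\qquad P_{mt}=\x_{mt}^{S\top}\bk^S+\vartheta_{mt},
\]
with instruments $\A^D_{mt}$ and $\A^S_{mt}$. The vector $\bk$ stacks $\bk^D$ and $\bk^S$, and the shocks $\varphi_{mt}$ and $\vartheta_{mt}$ are the residuals at its true value $\bk^0$. All dimensions are fixed, $\|\cdot\|$ is the Euclidean or operator norm, and $C\geq1$ and $c>0$ are constants that do not depend on $m,t,M$ or $T$.

\paragraph{Moments.}
Demand moments receive weight $1/(MT)$. Supply moments receive weight $\omega_mr_t$, where the market weights $\omega_m$ and the time weights $r_t$ may depend on the data. By linearity, the weighted sample moment is
\begin{equation}\label{eq:affine}
\gtil(\bk)=\bh-\Gh(\bk-\bk^0),
\end{equation}
where
\[
\bh=\sum_{m,t}\begin{pmatrix}\frac{1}{MT}\A^D_{mt}\varphi_{mt}\\[3pt] \omega_mr_t\A^S_{mt}\vartheta_{mt}\end{pmatrix},\qquad
\Gh=\sum_{m,t}\begin{pmatrix}\frac{1}{MT}\A^D_{mt}\x_{mt}^{D\top}&\mathbf 0\\[3pt] \mathbf 0&\omega_mr_t\A^S_{mt}\x_{mt}^{S\top}\end{pmatrix}.
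\]
Define $\bb$ and $\G=\operatorname{diag}(\G_D,\G_S)$ by replacing $\omega_m,r_t$ with nonrandom population weights $\omega_m^*,r_t^*$, and each of the four products with its expectation.\footnote{Expectations and independence may also be read conditionally on the common factors introduced below, with the population weights and loadings then treated as constants. The proofs are unchanged, because a nonrandom bound on a conditional moment also bounds the unconditional one.} The population moment is $\mu(\bk)=\bb-\G(\bk-\bk^0)$.

\begin{definition}[Estimator and Pseudo-True Value]
Let $\Sigma$ be a set containing $\bk^0$, and let $\Wh$ and $\W$ be symmetric weighting matrices. The estimator $\bkh$ is a minimizer of $\gtil(\bk)^\top\Wh\gtil(\bk)$ over $\Sigma$. The pseudo-true value $\bk^{**}$ is the unconstrained minimizer of $\mu(\bk)^\top\W\mu(\bk)$.
\end{definition}

ACC take $\Sigma$ compact, which ensures that $\bkh$ exists. We make no other use of compactness. Synthetic GMM computes $\omega_m$ and $r_t$ from residualized prices by SDiD, while standard GMM sets $\omega_m=\omega_m^*=1/M$ and $r_t=r_t^*=1/T$. The weights enter our proofs only through the assumptions below.

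\begin{assumption}[Regularity]\label{ass:reg}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Two observations that differ in both market and period are independent. Every entry of the four products in $\bh$ and $\Gh$, before weighting, has second moment at most $C$.
\item $0\leq\omega_m^*\leq C/M$, $\;0\leq r_t^*\leq C/T$, and
\[
\xi:=M\max_m|\omega_m-\omega_m^*|+T\max_t|r_t-r_t^*|=o_p(1).
\]
\item $\Wh\convp\W=\operatorname{diag}(\W_D,\W_S)$, a fixed positive definite matrix, and $\lambda_{\min}(\G^\top\W\G)\geq c$.
\item $\E[\A^D_{mt}\varphi_{mt}]=\mathbf 0$ for all $m$ and $t$.
\end{enumerate}
\end{assumption}

The independence in part (i) holds if markets are independent. It also holds if periods are independent, which leaves room for random shocks common to all markets.

\section{Bias Analysis}

\paragraph{Factors and balance.}
Supply instruments may fail in control markets because they are correlated with common cost factors.

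\begin{assumption}[Factor Model and Valid Treated Markets]\label{ass:factor}
The cost shock is $\vartheta_{mt}=\load_m^\top\F_t+\epsilon_{mt}$, with nonrandom loadings $\load_m$ and $\E[\A^S_{mt}\epsilon_{mt}]=\mathbf 0$. The matrices $\Gam_{mt}:=\E[\A^S_{mt}\F_t^\top]$ satisfy $\Gam_{mt}\load_m=\mathbf 0$ for all $m\in\cT$ and all $t$.
\end{assumption}

Thus $\E[\A^S_{mt}\vartheta_{mt}]=\Gam_{mt}\load_m$, and the violation that survives weighting is
\[
\dtil:=\sum_{m\in\cC}\sum_t\omega_m^*r_t^*\Gam_{mt}\load_m.
\]
To compare the two groups of markets, define signed weights and the \emph{loading gap} by
\[
a_m:=\begin{cases}\omega_m^*&m\in\cC,\\ -1/M_T&m\in\cT,\end{cases}\qquad\qquad \gap:=\sum_m a_m\load_m.
\]
ACC give their balance condition in two forms, one for loadings and one for prices. We cover both.

\begin{assumption}[Pre-Merger Balance]\label{ass:balance}
$\Gam_{mt}=\Gam_t$ for all $m$, with $\|\Gam_t\|\leq C$, and one of the following holds.
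\begin{enumerate}[label=(\alph*),nosep]
\item \emph{Loadings.} $\|\gap\|=O_p(T_0^{-1/2})$.
\item \emph{Prices.} $T_0=O(M_T)$, and pre-merger residualized prices are $\widetilde P_{mt}=\load_m^\top\F_t+\eta_{mt}$, where $\E(\sum_m v_m\eta_{mt})^2\leq C\sum_m v_m^2$ for all constants $v_m$. On some nonrandom set $J$ of pre-merger periods, the price gaps $\Delta_t:=\sum_m a_m\widetilde P_{mt}$ and the matrix $\mathbf V:=|J|^{-1}\sum_{t\in J}\F_t\F_t^\top$ satisfy
\[
\frac{1}{|J|}\sum_{t\in J}\Delta_t^2=O_p(T_0^{-1}),\qquad \frac{1}{\lambda_{\min}(\mathbf V)}=O_p(1).
\]
\end{enumerate}
\end{assumption}

\paragraph{Bias of Synthetic GMM.}
Let $\mathbf L:=(\G_S^\top\W_S\G_S)^{-1}\G_S^\top\W_S$.

\begin{theorem}[Bias of Synthetic GMM]\label{thm:main}
Let Assumptions \ref{ass:reg}--\ref{ass:balance} hold as $M,T_0\to\infty$. Then $\bkh-\bk^{**}\convp\mathbf 0$, where
\begin{equation}\label{eq:bias}
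\bk^{**}-\bk^0=\begin{pmatrix}\mathbf 0\\ \mathbf L\dtil\end{pmatrix},
\end{equation}
and $\|\bk^{**}-\bk^0\|=O_p(T_0^{-1/2})$. In addition, $\|\bkh-\bk^0\|=O_p(T_0^{-1/2}+M^{-1/2}+\xi)$.
\end{theorem}

Appendix \ref{app:proofs} contains the proof. Everything before the last sentence of the theorem is Theorem 5.2 of ACC. We write the convergence as a difference because $\bk^{**}$ moves with the sample size. The last sentence shows that the estimator itself attains the rate $T_0^{-1/2}$ when $T_0=O(M)$ and the weight error $\xi$ is $O_p(T_0^{-1/2})$.

\paragraph{Valid instruments and standard GMM.}
The same proof gives Theorems 5.1 and 5.3 of ACC.

\begin{theorem}[Companion Results]\label{thm:companion}
Let Assumption \ref{ass:reg} hold as $M,T\to\infty$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\E[\A^S_{mt}\vartheta_{mt}]=\mathbf 0$ for all $m$ and $t$, then $\bkh\convp\bk^0$.
\item Suppose that Assumption \ref{ass:factor} holds and the weights are uniform. Write $\bk^*$ for the pseudo-true value and $\dbar:=(M_CT)^{-1}\sum_{m\in\cC}\sum_t\Gam_{mt}\load_m$. Then
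\[
\bk^*-\bk^0=\frac{M_C}{M}\begin{pmatrix}\mathbf 0\\ \mathbf L\dbar\end{pmatrix},
\]
and $\bkh-\bk^*\convp\mathbf 0$ provided $\bk^*\in\Sigma$ in all large samples.
\end{enumerate}
\end{theorem}

Standard GMM is therefore biased when $\mathbf L\dbar\neq\mathbf 0$. The bias persists if $M_C/M$ has a positive limit and $\mathbf L\dbar$ does not tend to zero. The proviso $\bk^*\in\Sigma$ is implicit in ACC, since an estimator confined to $\Sigma$ cannot approach a point that stays away from $\Sigma$.

\paragraph{Relation to the original assumptions.}
Table \ref{tab:map} gives the source of each of our conditions. We do not use ACC's two time-balance conditions, the linearity of their operator $\mathcal H$, the interiority of $\bk^0$, or any restriction on the serial dependence of $\eta_{mt}$. Of their restrictions on relative sample sizes we keep only $T_0=O(M_T)$.

\begin{table}[ht]
\centering
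\caption{Sources of the Assumptions\label{tab:map}}
\begin{tabular}{ll}
\toprule
Condition here & Source in ACC\\
\midrule
Assumption \ref{ass:reg}(i) & Assumptions 5 and 9\\
Assumption \ref{ass:reg}(ii) & Assumptions 12 and 14\\
Assumption \ref{ass:reg}(iii) & Assumption 11 and the rank conditions of each theorem\\
Assumption \ref{ass:reg}(iv), $\bk^0\in\Sigma$ & Assumption 4\\
Assumption \ref{ass:factor} & Assumptions 1 and 2\\
$\Gam_t$ common and bounded & Assumption 3 (Appendix C.3): $\Gam_{mt}=\mathcal H(\F_t)$, $\F_t$ bounded\\
Assumption \ref{ass:balance}(a) & Assumption 3 (main text)\\
Assumption \ref{ass:balance}(b) & Assumption 3 (Appendix C.3), with Assumptions 1 and 13\\
\bottomrule
\end{tabular}
\end{table}

Four of the original conditions need interpretation. First, ACC's Assumption 4, taken literally, makes every moment valid. Their bias analysis sets this aside for the supply moments of control markets, and so do we. The literal case has $\dtil=\mathbf 0$ and is covered by Theorem \ref{thm:companion}(a).

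Second, we read full rank as uniform in the sample size. ACC state this for the supply block in Theorem 5.2, and it is implicit elsewhere because the extremum-estimator theorem concerns a fixed limiting objective. Without uniformity the instruments could be weak, and consistency could fail \citep{SS}.

Third, ACC require $\eta_{mt}$ to be weakly dependent across markets without defining the term. We use the standard bounded-eigenvalue definition \citep{CR}. It holds, for instance, when the $\eta_{mt}$ have mean zero and bounded variances and are uncorrelated across markets.

Fourth, ACC assume that $\Delta_t=O_p(T_0^{-1/2})$ for all pre-merger $t$ and that the pre-merger factor matrix has full column rank, while their proof treats that matrix as well conditioned. The set $J$ accommodates both readings. If the matrix is well conditioned and balance holds uniformly or in mean square, take $J$ to be the whole pre-merger window. If balance holds only period by period along a single factor sequence, take any one window on which the matrix has full rank and keep it fixed as the sample grows. In that case no conditioning assumption is needed.

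\section{Conclusion}

The bias theorem for Synthetic GMM follows from one identity for the moment violation and one inequality for the estimator. The identity shows that the rate comes from the market weights, and that bounded time weights affect only the constant. As in ACC, balance and convergence of the weights are assumed. They can fail for weights fitted to noisy outcomes \citep{FP}, and deriving them from the SDiD program is a separate problem that we do not address.

\appendix
\numberwithin{equation}{section}
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs for the Bias Analysis}\label{app:proofs}

Under Assumption \ref{ass:reg}, each entry of $\bb$ and $\G$ is a sum of bounded expectations with total weight at most $C^2$. Hence $\bb$ and $\G$ are bounded, and by part (iii) so is $\mathbf L$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: The bias.}\quad The normal equations $\G^\top\W\mu(\bk^{**})=\mathbf 0$ give $\bk^{**}-\bk^0=(\G^\top\W\G)^{-1}\G^\top\W\bb$. Since $\bb=(\mathbf 0^\top,\dtil^\top)^\top$ and both $\G$ and $\W$ are block diagonal, this is \eqref{eq:bias}.

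Treated markets have $\Gam_t\load_m=\mathbf 0$ in every period, so we may include them in $\dtil$ with weights $a_m$:
\begin{equation}\label{eq:identity}
\dtil=\sum_{m,t}a_mr_t^*\Gam_t\load_m=\Bigl(\sum_t r_t^*\Gam_t\Bigr)\gap,\qquad\text{so}\qquad\|\dtil\|\leq C^2\|\gap\|.
\end{equation}
In case (a) of Assumption \ref{ass:balance}, $\|\gap\|=O_p(T_0^{-1/2})$ by hypothesis. In case (b), $\F_t^\top\gap=\Delta_t-\bar\eta_t$, where $\bar\eta_t:=\sum_m a_m\eta_{mt}$ has $\E\bar\eta_t^2\leq C(C^2/M+1/M_T)=O(T_0^{-1})$. By Markov's inequality,
\[
\lambda_{\min}(\mathbf V)\|\gap\|^2\leq\frac{1}{|J|}\sum_{t\in J}(\Delta_t-\bar\eta_t)^2\leq\frac{2}{|J|}\sum_{t\in J}(\Delta_t^2+\bar\eta_t^2)=O_p(T_0^{-1}),
\]
so again $\|\gap\|=O_p(T_0^{-1/2})$. By \eqref{eq:identity} and \eqref{eq:bias}, both $\|\bb\|$ and $\|\bk^{**}-\bk^0\|$ are $O_p(T_0^{-1/2})$.

\medskip\noindent\emph{Step 2: The sample averages.}\quad Write an entry of $\bh$ or $\Gh$ as $\sum_{m,t}w_{mt}X_{mt}$, with population counterpart $\sum_{m,t}w_{mt}^*\E X_{mt}$. In either block, Assumption \ref{ass:reg}(ii) gives $0\leq w_{mt}^*\leq C^2/(MT)$ and $|w_{mt}-w_{mt}^*|\leq(C\xi+\xi^2)/(MT)$. The two sums therefore differ by at most
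\[
(C\xi+\xi^2)\,\frac{1}{MT}\sum_{m,t}|X_{mt}|+\Bigl|\sum_{m,t}w_{mt}^*(X_{mt}-\E X_{mt})\Bigr|.
\]
The average of the $|X_{mt}|$ has bounded mean. Each observation is correlated with at most $M+T$ observations, so the last sum has variance at most $MT(M+T)\cdot C\cdot C^4/(MT)^2=C^5(M^{-1}+T^{-1})$. By Markov's inequality,
\begin{equation}\label{eq:lln}
\|\bh-\bb\|+\|\Gh-\G\|=O_p(\xi+M^{-1/2}+T^{-1/2})=o_p(1).
\end{equation}

\medskip\noindent\emph{Step 3: The estimator.}\quad Take any $\bk\in\Sigma$ and put $\bu=\bkh-\bk$, so that $\gtil(\bkh)=\gtil(\bk)-\Gh\bu$ by \eqref{eq:affine}. The objective is no larger at $\bkh$ than at $\bk$. Expanding the square gives
\[
\bu^\top\Gh^\top\Wh\Gh\bu\leq2\,\bu^\top\Gh^\top\Wh\gtil(\bk).
\]
By \eqref{eq:lln} and Assumption \ref{ass:reg}(iii), $\Gh^\top\Wh\Gh-\G^\top\W\G=o_p(1)$. With probability tending to one the left side is thus at least $(c/2)\|\bu\|^2$, and the Cauchy--Schwarz inequality yields
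\begin{equation}\label{eq:basic}
\|\bkh-\bk\|\leq\frac4c\,\bigl\|\Gh^\top\Wh\gtil(\bk)\bigr\|.
\end{equation}
Now set $\bk=\bk^0$, where $\gtil(\bk^0)=\bh$. Since $\Gh^\top\Wh=O_p(1)$ and $T\geq T_0$, Steps 1 and 2 give $\|\bkh-\bk^0\|=O_p(T_0^{-1/2}+M^{-1/2}+\xi)$. Both $\bkh$ and $\bk^{**}$ therefore converge in probability to $\bk^0$, so $\bkh-\bk^{**}\convp\mathbf 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:companion}]
Equations \eqref{eq:lln} and \eqref{eq:basic} used only Assumption \ref{ass:reg}. In part (a), $\bb=\mathbf 0$, so $\bh=o_p(1)$, and \eqref{eq:basic} at $\bk^0$ gives the claim.

In part (b), $\dtil=(M_C/M)\dbar$, so the formula is \eqref{eq:bias}, whose derivation did not use Assumption \ref{ass:balance}. Since $\bk^*-\bk^0$ is bounded, \eqref{eq:lln} and the normal equations give $\Gh^\top\Wh\gtil(\bk^*)=\G^\top\W\mu(\bk^*)+o_p(1)=o_p(1)$. Applying \eqref{eq:basic} at $\bk^*$ completes the proof.
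\end{proof}

\end{document}
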